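# MPC for a Drag-Free Quadrotor UAV under Periodic Input Bounds: Required Horizon and Fermi Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how a time-varying input bound affects the global stability of quadratic model predictive control (MPC) without terminal constraints. The plants considered have one input and consist of a double integrator and stable modes, as does each translational axis of a drag-free quadrotor. With a periodic bound we associate a *surplus* $S$, the peak of the zero-mean integral of its relative fluctuation. We prove that the horizon from which MPC is always globally stabilizing lies between $\frac32S-C$ and $C(1+S)$, and is asymptotic to $\frac32S$ for shallow modulations with large surplus. The lower bound comes from an exact threshold below which there are periodic orbits of arbitrarily large amplitude. For a fixed, sufficiently long horizon and a sufficiently slow periodic modulation, unbounded trajectories exist if and only if an associated area-preserving map has no invariant circle. For a sinusoidal bound, this is the standard map. Finally, for the drag-free quadrotor with a hybrid attitude loop and a periodic bound, we prove global tracking when the horizon is at least $C(1+S)$. We also show that every fixed long horizon admits unbounded errors for some periodic reference arbitrarily close to hover.

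## I. Introduction

In hierarchical quadrotor control, an outer loop commands an acceleration and an inner loop tracks the corresponding attitude. The reference trajectory consumes part of the thrust, so the authority left to the outer loop varies with time. MPC is a natural way to use it. The design in [1] replaces the time-varying bound by a conservative constant, and [2] updates it at every sampling instant. Yang, Wang and Tayebi [3] pass the time-varying bound directly to the optimizer and prove uniform global asymptotic stability (UGAS) of the outer loop. Their proof relies on rotor drag, which makes the plant Lyapunov stable, and on a terminal cost built from the drag coefficients. Without drag, each axis contains a double integrator and that construction does not apply.

For neutrally stable plants, global stability can be enforced by a non-quadratic terminal cost [4]. Without terminal ingredients, the general results provide a horizon for each bounded set of initial states [5], [6]. Deciding global stability of a given linear MPC is undecidable in general [7]. For the sampled double integrator with a constant bound, the saturated linear laws that produce periodic orbits were identified in [8]. These works do not say whether variation of the bound matters. It may seem harmless, since it only adds authority to the smallest bound.

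In this paper, we show that it does matter. Far from the origin, the absolute position error moves like a ball bouncing on a vibrating table, a classical model of Fermi acceleration [9], [10]. The fluctuation of the bound drives the table, while prediction removes only a bounded amount of speed per bounce. For single-input plants consisting of a double integrator and stable modes, we prove the following.

1. For periodic bounds, an explicit threshold separates ultimate boundedness from periodic orbits of arbitrarily large amplitude (Theorem 1).
2. The horizon needed for UGAS is of the order of the surplus of the bound, with sharp factor $3/2$ for shallow modulations with large surplus (Theorem 2).
3. For long horizons and sufficiently slow periodic bounds, divergence is equivalent to the absence of invariant circles of a twist map. This map depends only on the shape of the bound (Theorem 3).

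Theorem 4 draws the consequences for the full drag-free quadrotor.

## II. Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $e_3$ for the third basis vector of $\mathbb R^3$. A discrete-time system is UGAS if $\|x_k\|\le\beta(\|x_{k_0}\|,k-k_0)$ for some $\beta\in\mathcal{KL}$ and all $k\ge k_0$. It is *ultimately bounded* if all trajectories eventually remain in one bounded set.

### B. Twist Maps

A *profile* is a positive, Lipschitz, 1-periodic function $\varphi$ of mean one. Let $f$ be the zero-mean periodic primitive of $\varphi-1$, and define on $(\mathbb R/\mathbb Z)\times\mathbb R$ the exact area-preserving twist map
$$F_\varphi(s,\tau)=\big(s+\tau,\ \tau+4f(s+\tau)\big).\tag{1}$$
An *invariant circle* is the graph of a continuous function $\tau=\chi(s)$ that $F_\varphi$ maps onto itself. We use the following theorem of Birkhoff; see [11], [12].

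**Lemma 1 (Birkhoff).** *Every invariant circle of $F_\varphi$ is a Lipschitz graph. If there is none, then for every $M>0$ some orbit segment increases $\tau$ by more than $M$.*

The next criterion follows from the argument of Mather [12] and Herman [11].

**Lemma 2.** *If $(\max\varphi-\min\varphi)^2>\max\varphi\,(\max\varphi-1)$, then $F_\varphi$ has no invariant circle.*

*Proof.* See Appendix A. ∎

## III. Problem Formulation

We consider the quadrotor and the control architecture of [3] with zero drag. For a reference $r(t)$, each component $\tilde p$ of the position error satisfies
$$\ddot{\tilde p}=\mu+d,\qquad \gamma\dot\mu=-\mu+\alpha\eta,\qquad\gamma\dot\eta=-\eta+\alpha u.\tag{2}$$
Here $\gamma,\alpha>0$ are filter parameters, and $|d|\le T_{\max}\|I-\tilde R\|$, where $\tilde R$ is the attitude error and $T_{\max}>g$ is the maximal mass-normalized thrust. The input is held over periods of length $h$ and is subject to
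$$|u_k|\le\Delta_k:=\tfrac1{\sqrt3}\inf_{kh\le t<(k+1)h}\min\big\{g-e_3^\top\ddot r-\epsilon_0,\ T_{\max}-\|ge_3-\ddot r\|\big\},\tag{3}$$
with $0<\epsilon_0<g$.

We call $r$ *admissible* if its first four derivatives are bounded, $\sup\|\ddot r\|<T_{\max}-g$, $\sup e_3^\top\ddot r<g-\epsilon_0$, and
$$\gamma\bar L<\Delta_{\inf},\qquad \alpha\,(1-e^{-h/\gamma})\le\frac{\Delta_{\inf}}{\Delta_{\inf}+\bar Lh}-e^{-h/\gamma},$$
where $\Delta_{\inf}=\inf_k\Delta_k$ and $\bar L=\sup\|r^{(3)}\|/\sqrt3$. The desired yaw is taken as in [3]. Solutions start at a sampling instant with $|\mu|$ and $|\eta|$ within the current bound.

We use two facts from [3], neither of which needs drag. First, for an admissible reference, (3) keeps $\mu,\eta$ within the bound and the thrust in $(0,T_{\max}]$, and the desired attitude has bounded angular velocity and acceleration. Second, under the hybrid attitude controller of [13], the inner-loop error is bounded by its initial size times a decaying exponential, with constants uniform on compact sets of initial errors.

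For $d=0$, the sampled system (2) is controllable, has a double eigenvalue at $1$, and is otherwise stable. It is therefore similar to
$$p_{k+1}=p_k+v_k+\tfrac12u_k,\qquad v_{k+1}=v_k+u_k,\qquad \xi_{k+1}=A_s\xi_k+B_su_k,\tag{4}$$
with $A_s$ Schur and $\xi=(\mu,\eta)$. We study (4) for any Schur $A_s$ and write it as $x_{k+1}=Ax_k+Bu_k$. Until Section V, time is measured in samples. We extend $u$ and $\Delta$ as step functions, and $p,v$ by $\dot p=v$, $\dot v=u$.

**Assumption 1.** There are $\bar\Delta>0$ and a bounded $C^1$ function $W$ with Lipschitz derivative such that $\ddot W=\Delta/\bar\Delta-1$ almost everywhere. Moreover, $0<\Delta_-\le\Delta_k/\bar\Delta\le\Delta_+$ for all $k$.

Every positive periodic bound satisfies this assumption, with $\bar\Delta$ its mean and $W$ periodic. So does a constant plus finitely many sinusoids, if it stays away from zero. We define the *surplus* by
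$$S:=\sup_t w(t)\ge0,\qquad w:=\dot W.$$
Dividing $x$ and $u$ by $\bar\Delta$, we assume that $\bar\Delta=1$.

Fix weights $Q\succ0$, $P\succeq0$ and $\rho>0$. The MPC law $\kappa_k(x)$ is the first optimal input of
$$\min\ \sum_{i=0}^{N-1}\big(x_i^\top Qx_i+\rho u_i^2\big)+x_N^\top Px_N\quad\text{s.t.}\quad x_0=x,\quad x_{i+1}=Ax_i+Bu_i,\quad|u_i|\le\Delta_{k+i}.\tag{5}$$

**Problem 1.** Determine how long the horizon must be for (5) to stabilize (4) globally.

**Problem 2.** Determine when the closed loop has unbounded trajectories.

Throughout, $C$ and $c$ denote positive constants that depend only on the plant, the weights and $\Delta_\pm$.

## IV. Analysis of the Outer-Loop Subsystem

### A. The Feedback Far from the Origin

Let $\Xi$ be a sufficiently large ball in a norm for which $A_s$ is a contraction. Under any input with $|u_k|\le\Delta_+$, the state $\xi$ enters $\Xi$ in a time bounded in terms of its initial value, and stays there. Set
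$$H=|p|+\tfrac12v^2,\qquad L=\sqrt{1+H},\qquad\sigma=\operatorname{sgn}p.$$
For any such input,
$$|\dot L|\le1+\Delta_+.\tag{6}$$
We may thus discard a bounded initial interval and assume that $\xi\in\Xi$ at all samples used below.

**Definition 1.** A feedback has *lead* $\theta$ if each $\kappa_k$ is continuous, $|\kappa_k|\le\Delta_k$, and there is $\bar y$ such that, with $y:=p+\theta v$,
$$\kappa_k(x)=-\Delta_k\operatorname{sgn}y\quad\text{whenever }\xi\in\Xi\text{ and }|y|>\bar y.$$

Let $Q_l=Q$ for $l<N$ and $Q_N=P$, and put $(c_p,c_v,c_\xi)=\sum_{l=1}^N(A^{l-1}B)^\top Q_lA^l$.

**Lemma 3.** *The MPC law is odd and Lipschitz, uniformly in $k$. If $c_p>0$, it has lead $\theta_N=c_v/c_p$. For all large $N$, one has $c_p>0$ and $|\theta_N-\frac23N|\le C$, and one may take $\bar y\le CN^2$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Saturated PD laws also have a lead. Adding smooth convex Lipschitz terms to (5), such as the function $\Psi_\Delta$ of [3], changes only $\bar y$. Theorems 1 and 3 therefore cover these controllers as well.

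We say that a trajectory *brakes with parameters* $\ell,H_0>0$ if the following hold whenever $H(t)\ge H_0$:

- **(B1)** If $p(t)\ne0$ and $\sigma v(t)\ge-\ell$, then $u(t)=-\sigma\Delta(t)$.
- **(B2)** If $p(t)=0$, then $u=-\Delta\operatorname{sgn}v(t)$ on $[t-\ell,t]$.

**Lemma 4.** *Let the feedback have lead $\theta$, and let $0<\ell<\theta-1$. Then all trajectories brake with parameters $\ell,H_0$ for every large $H_0$. For MPC with $\ell=\nu N$ and fixed $\nu\in(0,\frac23)$, one may take $H_0=\Lambda N^2$ for all large $N$, with $\Lambda$ depending only on $\nu$, the plant, the weights and $\Delta_\pm$. Both statements remain true if the controller reads $p,v$ with errors of size at most one.*

*Proof.* See Appendix C. ∎

**Lemma 5.** *Let a trajectory brake with parameters $\ell,H_0$, and consider an interval on which $H\ge H_0$.*

1. *From any time $t$ in the interval, the next zero of $p$ or the end of the interval comes within time $C(\ell+H(t)/\ell)$.*
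2. *If $(\ell-S)\sqrt{2H_0}\ge\Delta_+\ell^2$, then the length of the interval and the maximum of $H$ on it are bounded in terms of the initial value of $H$, uniformly in the initial time.*

*Proof.* See Appendix D. ∎

### B. An Exact Threshold

**Theorem 1.** *Let Assumption 1 hold, and let the feedback have lead $\theta>0$.*

1. *If $\theta>S+1$, the closed loop is ultimately bounded.*
2. *If the bound has period $K$ and $\theta<S+1$, then for every large multiple $M$ of $K$ there is a $2M$-periodic trajectory with $\max|p|=M^2/8+O(M)$.*

*Proof.* For item 1, choose $\ell\in(S,\theta-1)$ and $H_0$ large. By Lemmas 4 and 5, every trajectory reaches $H\le H_0$, and all later excursions have a common bound.

For item 2, we first find an integer $k_0$ such that $w_0:=w(k_0)\in(\theta-1,\theta)$. The maximum $S>\theta-1$ of $w$ is attained at an integer, which serves if $S<\theta$. Otherwise, move forward from it to the first integer at which $w<\theta$. Such an integer exists because $w$ has mean zero, and it serves because $w(k+1)-w(k)=\Delta_k-1>-1$.

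Apply $u_k=-\Delta_k$ for $k_0\le k<k_0+M$, starting from $p=-Mw_0/2$ and $v=M/2$. At $k=k_0+i$,
$$v=\tfrac M2-i+w_0-w(k),\qquad p=\tfrac12i(M-i)+w_0\big(i-\tfrac M2\big)-W(k)+W(k_0).$$
At $i=M$, both have the opposite of their initial values. Extend the input by $u_{k+M}=-u_k$, and take the solution with $\xi_{k+M}=-\xi_k$. It is periodic, so it lies in $\Xi$.

Uniformly in $i$ and $M$,
$$y=\tfrac12i(M-i)+(\theta-w_0)\big(\tfrac M2-i\big)+O(1).$$
The explicit part is concave in $i$. It equals $(\theta-w_0)M/2$ at $i=0$ and $(1-\theta+w_0)M/2+O(1)$ at $i=M-1$. Hence $y>\bar y$ for $0\le i<M$ when $M$ is large, and the feedback generates the assumed input. ∎

**Remark 2.** For a constant bound, the threshold is $\theta=1$. In the coordinates $(p-v/2,v)$, this is the gain ratio $3/2$ found in [8]. For MPC, the orbits in item 2 are not an artifact of zero drag. The antiperiodic response to the given input depends continuously on $(A,B)$, as do the linear term and the remainder bound in Appendix B. The saturation inequalities are strict, so each orbit persists under all sufficiently small changes of $(A,B)$.

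### C. The Horizon Required for Global Stability

Two further lemmas describe MPC closer to the origin. The first adapts the usual argument for MPC without terminal constraints [5], [6]. Neither uses the function $W$.

**Lemma 6.** *There is $c_1>0$ such that, for $N\ge C$, MPC trajectories starting with $L\le c_1N$ and $\xi\in\Xi$ converge exponentially, and the origin is locally exponentially stable. The estimates are uniform in the initial time.*

*Proof.* See Appendix E. ∎

**Lemma 7.** *For every $\varepsilon_1>0$ and every sufficiently small $\nu>0$, MPC trajectories brake with parameters $\ell=\nu N$ and $H_0=\varepsilon_1N^2$ for all large $N$. This holds uniformly over bounds in $[\Delta_-,\Delta_+]$, also if $p,v$ are read with errors of size at most one.*

*Proof.* See Appendix F. ∎

Let $N^*$ be the least integer such that the MPC closed loop is UGAS for every $N\ge N^*$.

**Theorem 2.** *Let Assumption 1 hold.*

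1. *$N^*\le C(1+S)$.*
2. *For every $\Gamma>\frac32$ there are $\varepsilon>0$ and $N_0$, depending only on $\Gamma$, the plant and the weights, such that the closed loop is UGAS if $\sup_k|\Delta_k-1|\le\varepsilon$ and $N\ge\max\{N_0,\Gamma S\}$.*
3. *If the bound is periodic, then $N^*\ge\frac32S-C$.*

*In particular, $N^*/S\to\frac32$ along periodic bounds with $S\to\infty$ and $\sup_k|\Delta_k-1|\to0$.*

*Proof.* Set $\varepsilon_1=c_1^2/4$. By (6) and Lemma 6, for large $N$ it suffices to show that trajectories reach $H\le\varepsilon_1N^2$, with time and overshoot uniformly bounded on bounded sets.

For item 1, choose $\nu$ in Lemma 7 so small that $\sqrt{2\varepsilon_1}\ge2\Delta_+\nu$. If $N$ is large and $N\ge2S/\nu$, then $S\le\ell/2$, and item 2 of Lemma 5 applies.

For item 2, take $\Delta_-=\frac12$, $\Delta_+=2$ and $\varepsilon\le\frac12$. Apply Lemma 4 with $\ell=\nu'N$, where $1/\Gamma<\nu'<2/3$. Since $\ell-S\ge(\nu'-1/\Gamma)N$, Lemma 5 shows that trajectories reach $H\le\Lambda N^2$, where $\Lambda$ is independent of $N$ and of the bound.

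From then on, use Lemma 7. While $\varepsilon_1N^2\le H\le2\Lambda N^2$, one has
$$\dot H=\sigma v(\sigma u+\Delta)+\sigma v(1-\Delta)\le\sigma v(\sigma u+\Delta)+2\varepsilon\sqrt\Lambda\,N.$$
The first term is nonpositive by (B1). By (B2), its integral between consecutive zeros of $p$ is at most $-\nu\sqrt{2\varepsilon_1}\,N^2$. By item 1 of Lemma 5, zeros occur at least once in every $C_1N$ time units, with $C_1$ independent of $N$ and $\varepsilon$.

Choose $C_2$ so that these losses would exceed $2\Lambda N^2$ within time $C_2N$. Then choose $\varepsilon$ with $2\varepsilon\sqrt\Lambda\,C_2<\Lambda$. During this time $H$ cannot leave the range through $2\Lambda N^2$, so it must reach $\varepsilon_1N^2$.

For item 3, Lemma 3 gives $0<\theta_N<S+1$ whenever $C\le N\le\frac32S-C$. Theorem 1 then provides nonzero periodic trajectories. If this range contains no integer, the claim holds after enlarging $C$. ∎

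**Remark 3.** Replacing $\Delta_k$ by its infimum gives $S=0$. A tightening of the kind used in [1] can therefore turn a loop that is not globally stable into one that is. More generally, item 1 can be applied to any smaller bound that satisfies Assumption 1.

### D. Fermi Acceleration

Let $t_j$ denote consecutive zeros of $p$, and set $\tau_j=t_{j+1}-t_j$ and $V_j=|v(t_j)|$. In this subsection, $O(\cdot)$ may depend on the feedback and on the bound.

**Lemma 8.** *Let the feedback have lead $\theta$, and let $0<\ell<\theta-1$. If $V_j$ is large enough, then the next two zeros exist and are simple, $V_{j+1}=V_j+O(1)$, $\tau_j=2V_j+O(1)$, and $H=V_j^2/2+O(V_j)$ on $[t_j,t_{j+1}]$. Moreover,*
$$\tau_{j+1}=\tau_j+4w(t_{j+1})-4m_j+O(1/V_j),\qquad \Delta_-\ell\le m_j\le\Delta_+(\theta+2).\tag{7}$$

*Proof.* See Appendix G. ∎

Consider now a $K$-periodic bound of mean one that follows a profile $\varphi$:
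$$|\Delta(t)-\varphi(t/K)|\le\delta/K\quad\text{for all }t.\tag{8}$$
Sampling $\varphi$ by point values, averages or infima, and then normalizing, gives (8) with $\delta$ independent of $K$.

**Theorem 3.** *Let (8) hold, and let the feedback have lead $\theta>1$.*

1. *If $F_\varphi$ has an invariant circle and $\theta>1+\delta/\Delta_-$, then every trajectory is bounded.*
2. *If $F_\varphi$ has no invariant circle, there is $C_\varphi$, depending only on $\varphi$, with the following property. Whenever $K\ge C_\varphi(\delta+\Delta_+\theta)$, some trajectory starting with $p=0$ and $\xi=0$ satisfies $\lim_{t\to\infty}H(t)/t>0$.*

*Thus, for each sufficiently long MPC horizon and all sufficiently large $K$, unbounded trajectories exist if and only if $F_\varphi$ has no invariant circle.*

*Proof.* The function $w(t)-Kf(t/K)$ is $K$-periodic, has mean zero, and has slope at most $\delta/K$ in absolute value. It is therefore bounded by $\delta$. With $s_j=t_j/K$, relation (7) becomes
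$$s_{j+1}-2s_j+s_{j-1}=4f(s_j)+\omega_j,\tag{9}$$
where, at sufficiently high speeds,
$$K|\omega_j|\le4\delta+4\Delta_+(\theta+2)+1.\tag{10}$$
Equivalently, the points $(s_j,\tau_j/K)$ follow $F_\varphi$ up to the vertical errors $\omega_j$.

*Item 1.* Choose $\ell<\theta-1$ with $\Delta_-\ell>\delta$. Take $H_0$ so large that Lemma 4 applies, and that Lemma 8 applies with $\omega_j<0$ at speeds of at least $\sqrt{2H_0}$.

All vertical integer translates of the circle are invariant. The region below each of them is invariant under $F_\varphi$, since this homeomorphism changes $\tau$ by a bounded amount. It is also invariant under downward shifts.

Consider an interval on which $H\ge H_0$, beginning either at $H=H_0$ or at the initial time. By (6) and item 1 of Lemma 5, $H$ has a common bound up to the first zero of $p$ in any such interval. The corresponding point $(s_j,\tau_j/K)$ thus lies below a fixed translate of the circle, and so do the points of all later zeros in the interval. Lemma 8 then bounds $H$.

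*Item 2.* We first construct a supersolution and a subsolution of (9).

By Lemma 1, some orbit segment increases $\tau$ by more than $8\max|f|+4$. By continuity, the same holds for the map $F_\varphi-(0,\zeta)$ with a small $\zeta\in(0,1)$. Write such a segment, lifted to $\mathbb R^2$, as $(b_j,\beta_j)$ for $0\le j\le J-2$, and continue with $b_{j+1}=b_j+\beta_j$.

Choose $\beta_{J-1}$ at most one unit below $\beta_{J-2}+4f(b_{J-1})-\zeta$, in such a way that $m:=b_J-b_0$ is an integer. Then
$$\beta_0+1\le\beta_{J-1}+4f(b_J)-\zeta.$$
Extend the sequence by $\beta_{j+J}=\beta_j+1$. This gives $b_{j+J}\equiv b_j\pmod1$ and
$$b_{j+1}-2b_j+b_{j-1}\le4f(b_j)-\zeta,\qquad j\ge1.\tag{11}$$

Since there is no invariant circle, $f\not\equiv0$. Choose $a_0$ with $f(a_0)<0$, decrease $\zeta$ in (11) so that $\zeta\le-4f(a_0)$, and set $a_{j+1}=a_j+\lfloor(j+m)/J\rfloor$. The increments are nondecreasing integers, so
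$$a_{j+1}-2a_j+a_{j-1}\ge0\ge4f(a_j)+\zeta.\tag{12}$$
Because $\sum_{j=0}^{J-1}\lfloor(j+m)/J\rfloor=m$, the difference $b_j-a_j$ is $J$-periodic. After shifting each sequence by an integer, we have $a_j<b_j$ for all $j$ and $a_0\le0\le b_0$.

The number $\zeta$ depends only on $\varphi$. Choose $C_\varphi$ so that (10) gives $|\omega_j|<\zeta$. Now add $nj$ to both sequences, where $n$ is a large integer. This preserves (11) and (12) and makes all gaps $a_{j+1}-b_j$ as large as we wish.

Consider the initial states $(0,V,0)$ at time $t_0=0$, with $V$ large. As long as $s_i\in[a_i,b_i]$, the flight times are large. By Lemma 8 and induction, so are the speeds, and (9)–(10) apply. The zeros are simple and therefore depend continuously on $V$.

Since $t_1=2V+O(1)$, the function $s_1$ maps some compact interval $I_1$ of large speeds onto $[a_1,b_1]$. Suppose that $s_i\in[a_i,b_i]$ on $I_j$ for all $i\le j$, and that $s_j$ maps $I_j$ onto $[a_j,b_j]$. Where $s_j=a_j$, relations (9) and (12) give
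$$s_{j+1}<2a_j-a_{j-1}+4f(a_j)+\zeta\le a_{j+1}.$$
Where $s_j=b_j$, relations (9) and (11) give
$$s_{j+1}>2b_j-b_{j-1}+4f(b_j)-\zeta\ge b_{j+1}.$$
Hence $s_{j+1}$ maps some compact subinterval $I_{j+1}\subset I_j$ onto $[a_{j+1},b_{j+1}]$.

For $V\in\bigcap_jI_j$, one has $\tau_j=Kj/J+O(1)$ and $t_j\sim Kj^2/(2J)$. Lemma 8 gives $H\sim\tau_j^2/8$ on $[t_j,t_{j+1}]$. Therefore $H(t)/t\to K/(4J)$. ∎

**Remark 4.** Sub- and supersolutions for twist recurrences go back to Angenent [14], and accelerating orbits of area-preserving twist maps without invariant circles were obtained by Addas-Zanata [15]. The MPC loop is dissipative and has additional states. The argument above applies to it because it uses only continuity and the bound (10).

## V. Stability of the Overall Cascaded System

We return to the drag-free quadrotor, with (5) on each axis and the attitude controller of [13].

**Theorem 4.** *Fix $h,\gamma>0$, $\alpha\in(0,1)$ and the weights.*

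1. *Let $r$ be admissible, and let the bound (3) satisfy Assumption 1. If $N\ge C(1+S)$, the set of zero tracking errors is UGAS over the initial conditions of Section III.*
2. *If $r$ is admissible, the bound is periodic, $c_p>0$ and $0<\theta_N<S+1$, then there are periodic position errors of arbitrarily large amplitude.*
3. *Fix any horizon with $c_p>0$ and $\theta_N>1$, for instance any sufficiently long one. There are smooth periodic admissible references, arbitrarily close to hover in $C^4$, for which some solution has unbounded position error and zero attitude error.*

*Proof.* For item 1, the term $d$ in (2) decays exponentially, uniformly on compact sets of initial errors. So do
$$D(t)=\int_t^\infty(t'-t)\,d(t')\,dt'$$
and $\dot D$. Since $\ddot D=d$, the state $(\tilde p-D,\dot{\tilde p}-\dot D,\mu,\eta)$ obeys the undisturbed equations. In the coordinates (4), the controller reads this state with an exponentially decaying error $n_k$ that affects only $p$ and $v$.

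Let $\mathbb B$ be a ball centered at the origin that contains $\{H\le\varepsilon_1N^2,\ \xi\in\Xi\}$ and the states reachable from it within one sample. By Theorem 2 and Lemma 6, there is $M$ such that $M$ nominal steps at least halve the norm of every state in $\mathbb B$. The feedback is Lipschitz, so for some $C'$,
$$\|x_{k+M}\|\le\tfrac12\|x_k\|+C'\max_{k\le i<k+M}\|n_i\|,\qquad x_k\in\mathbb B.\tag{13}$$

After a uniformly bounded time, $\|n_k\|\le1$ and $C'\|n_k\|$ is less than half the radius of $\mathbb B$. Lemmas 7 and 5 then bring the state into $\mathbb B$ with uniformly bounded time and overshoot, and (13) gives uniform convergence. For small initial errors, $n_k$ is small from the start, and (13) gives uniform stability.

For item 2, start with zero inner-loop error, so that $d\equiv0$, and apply Theorem 1 on one axis. The periodic filter states are limits of the response from $\mu=\eta=0$, so they lie within the bound.

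For item 3, let $\psi$ be smooth and 1-periodic, with $\min\psi=0$, $\max\psi=1$ and mean less than $\varepsilon<1$. The profile proportional to $1-\varepsilon\psi$ satisfies the condition of Lemma 2.

Let $\varsigma$ be smooth and compactly supported in $(0,1)$, with $\max\varsigma''=-\min\varsigma''=1$. Put $g_0=\min\{g-\epsilon_0,T_{\max}-g\}$ and
$$r(t)=\varepsilon g_0h^2\,\psi(k/K)\,\varsigma(t/h-k)\,e_3,\qquad kh\le t<(k+1)h.$$
This reference is smooth and periodic, and its $C^4$ norm is $O(\varepsilon)$ uniformly in $K$. It is admissible for small $\varepsilon$, because $\alpha<1$. By (3),
$$\Delta_k=g_0\big(1-\varepsilon\psi(k/K)\big)/\sqrt3.$$
For large $K$, Theorem 3 gives a trajectory that starts with $\mu=\eta=0$ and whose peak position errors diverge. With zero initial inner-loop error, it is a solution of the full closed loop. ∎

**Remark 5.** Theorem 4 does not conflict with [3], where the drag is positive and the terminal cost is a global control Lyapunov function for the smallest bound. It shows that, without drag, no fixed long horizon can take over that role for all admissible references.

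## VI. Examples

The following values are computed from the formulas above.

Consider the pure double integrator with $Q=P=I$. Then $c_p=N^2/2$ and
$$\theta_N=\frac{2N}3+\frac12+\frac{11}{6N}.$$
Take $\Delta_k=1+0.1\cos(2\pi k/1200)$. At the sampling period $0.05$ s used in [3], this is a 10% modulation with a period of one minute. Here $S=0.05\cot(\pi/1200)\approx19.10$, while $\theta_{29}\approx19.90$ and $\theta_{30}\approx20.56$. By Theorem 1, the loop is ultimately bounded exactly when $N\ge30$, for every $\rho>0$.

For $\varphi(s)=1+a\cos2\pi s$ with $0<a<1$, the map (1) is the standard map with parameter $4a$. Fix a long horizon and let $K$ be large.

- For small $a$, invariant circles exist by Moser's twist theorem [16]. All trajectories are then bounded, although Theorem 1 gives periodic ones of arbitrarily large amplitude.
- For $a>1/3$, Lemma 2 and Theorem 3 give unbounded trajectories.
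- The computer-assisted theorem of [17] excludes invariant circles for $4a\ge63/64$. This extends the divergence to $a\ge63/256\approx0.246$.

## VII. Conclusions

For single-input plants consisting of a double integrator and stable modes, a periodic input bound can destroy the global stability of quadratic MPC. The horizon required to restore it is of the order of the surplus, with sharp factor $3/2$ for shallow modulations with large surplus. For long horizons and sufficiently slow modulations, the invariant circles of a twist map decide whether trajectories can diverge. The equality case $\theta=S+1$, the sharp horizon for deep modulations, and the measure of the set of nonconvergent initial states are not settled here.

## Appendix

### A. Proof of Lemma 2

Suppose that $\chi$ defines an invariant circle. Then $G(s)=s+\chi(s)$ is an increasing homeomorphism, and invariance gives $G(s)+G^{-1}(s)=2s+4f(s)$. By Lemma 1 and this identity, both $G$ and $G^{-1}$ are Lipschitz.

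Let $1/z\ge1$ be the larger of their Lipschitz constants. Almost everywhere, both derivatives lie in $[z,1/z]$ and their sum is $4\varphi-2$. Hence
$$z\le2\min\varphi-1\le1,\qquad z+1/z\le4\max\varphi-2.$$
Since $z+1/z$ decreases on $(0,1]$, it follows that $(\min\varphi)^2\le\max\varphi\,(2\min\varphi-1)$. This is the negation of the hypothesis. ∎

### B. Proof of Lemma 3

The cost is a strongly convex quadratic in the inputs, with a linear term that is linear in $x$. The feasible set is convex and symmetric. The minimizer is therefore odd and Lipschitz in $x$, with a constant independent of that set.

Half the derivative of the cost with respect to $u_i$ is
$$\lambda_i=\rho u_i+\sum_{l=i+1}^N(A^{l-1-i}B)^\top Q_lx_l.\tag{14}$$
At the optimum, $u_i=-\Delta_{k+i}\operatorname{sgn}\lambda_i$ whenever $\lambda_i\ne0$.

One has $A^{l-1}B=(l-\frac12,\,1,\,A_s^{l-1}B_s)$ and $\|x_l-A^lx\|\le Cl^2$. For $\xi\in\Xi$, this gives
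$$|\lambda_0-c_pp-c_vv|\le CN^4.$$
With $q=Q_{11}>0$, one also has $c_p=qN^2/2+O(N)$ and $c_v=qN^3/3+O(N^2)$. The claims follow on dividing by $c_p$. ∎

### C. Proof of Lemma 4

In (B1), assume by symmetry that $p(t)>0$ and $v(t)\ge-\ell$. At the sample $k=\lfloor t\rfloor$,
$$y_k\ge p(t)+(\theta-1)\max\{v(t),0\}-\theta\ell-\Delta_+\theta.$$
In (B2), assume that $v(t)>0$. At every sample $k\in(t-\ell-1,t]$, whatever the input,
$$y_k\ge(\theta-\ell-1)v(t)-2\Delta_+\theta^2.$$
For large $H_0$, both right-hand sides exceed $\bar y+1+\theta$, which also covers the reading errors. For MPC, $\theta$ and $\theta-\ell-1$ are of order $N$ and $\bar y\le CN^2$, so $H_0=\Lambda N^2$ suffices. ∎

### D. Proof of Lemma 5

By (B1), the quantity $\sigma v$ decreases at rate at least $\Delta_-$ until it is at most $-\ell$. It cannot exceed $-\ell$ again before the next zero. The first phase lasts at most $(|v|+\ell)/\Delta_-$ and increases $|p|$ by at most $v^2/(2\Delta_-)$. In the second phase, $|p|$ decreases at rate at least $\ell$. This proves item 1.

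For item 2, define
$$E_\pm=\pm p+W+\tfrac12(\pm v+w)^2,\qquad E=E_\sigma.$$
Since $\dot w=\Delta-1$,
$$\dot E_\pm=(\pm v+w)(\Delta\pm u).$$
Between zeros of $p$, one has $\dot E\le0$. Indeed, $\Delta+\sigma u$ is nonnegative and vanishes unless $\sigma v<-\ell$, in which case $\sigma v+w<S-\ell<0$.

Let $t$ be a zero, say with $v(t)\ge\sqrt{2H_0}$, and put $t'=t-\ell$. By (B2), on $[t',t)$ we have $v\ge v(t)$ and $p<0$, and $E_+$ is constant. In particular, $t'$ comes after the previous zero. Also, $p(t')\le-\ell v(t')+\Delta_+\ell^2/2$. Hence
$$E(t^+)-E(t')=(E_+-E_-)(t')=2(p+vw)(t')\le-2(\ell-S)v(t')+\Delta_+\ell^2\le-\Delta_+\ell^2.$$
Thus the value of $E$ just after a zero drops by at least $\Delta_+\ell^2$ from each zero to the next.

Its value after the first zero is bounded by item 1 and (6). The function $w$ is bounded, because $W$ and $\ddot W$ are. Since $E\ge\inf W$ and $H\le2(E-W)+w^2$, both $H$ and the number of zeros are bounded. Item 1 then bounds the length of the interval. ∎

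### E. Proof of Lemma 6

We use two estimates, valid for $\xi\in\Xi$.

(a) *The optimal cost over any horizon is at most $CL^5$. On any fixed bounded set, it is at most a constant times $\|x\|^2$.* Indeed, two consecutive constant inputs, each of duration $M$ and size $O(|v|/M+|p|/M^2)$, steer $(p,v)$ to zero. They are feasible for $M=\lceil CL\rceil$, and they keep $\|x\|\le CL^2$. Use zero input afterwards. On a bounded set, $M$ can be fixed, and these inputs are linear in $x$.

(b) *There is $L_0\ge2$ such that, if $L\ge L_0$, the first $\lceil L\rceil$ stage costs sum to at least $cL^5$ under any feasible input.* Otherwise, along a sequence with $L\to\infty$, the functions $p(Lt)/L^2$ would converge in $C^1[0,1]$ to a function with zero $L^2$ norm and nonzero initial data.

Let $\mathcal T_i$ be the tail cost from step $i$ of the optimal prediction from $x_0$. Suppose that $L(x_0)\le c_2N$, where $c_2\le\frac12$ is small. Divide the prediction into windows: the window starting at $i$ has length $\lceil L(x_i)\rceil$, and we stop when $L(x_i)<L_0$.

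By (a) and (b), each completed window decreases $\mathcal T^{1/5}$ by at least $c$ times its length. Their total length is therefore at most $CL(x_0)$. By (6), the next window also ends before $N/2$ if $c_2$ is small. So the process stops at some $i\le N/2$, where (a) gives $\mathcal T_i\le C\min\{1,\|x_0\|^2\}$. Here we used that $\|x_0\|\ge1$ if $i>0$.

The states $x_l$ with $i\le l<N$ then lie in a fixed bounded set. By (a),
$$\mathcal T_l\le C\|x_l\|^2\le C(\mathcal T_l-\mathcal T_{l+1}),$$
and hence $\|x_{N-1}\|^2\le Ce^{-cN}\|x_0\|^2$.

Let $\mathcal V_k$ be the optimal value of (5). The input $(u_1,\dots,u_{N-2},0,0)$ is feasible at time $k+1$. For large $N$, it gives
$$\mathcal V_{k+1}(x_1)\le\mathcal V_k(x_0)-x_0^\top Qx_0+C\|x_{N-1}\|^2\le\mathcal V_k(x_0)-c\|x_0\|^2.\tag{15}$$

Now start the closed loop with $L\le c_1N$, where $c_1<c_2$. At a first sample with $L>c_2N$, we would have $L_0\le L\le N$ by (6). Then (a), (b) and (15) would give $c(c_2N)^5\le C(c_1N)^5$, which is false for small $c_1$. So (15) holds forever. For fixed $N$, the value $\mathcal V_k$ lies between two positive multiples of $\|x\|^2$, uniformly in $k$. The claims follow. ∎

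### F. Proof of Lemma 7

Put $z=(p/N^2,v/N)$. We claim that for every $c_0>0$ there is $\beta>0$ such that, for large $N$ and $\xi\in\Xi$,
$$\|z\|\ge c_0,\quad z_1,z_2\ge-\beta\|z\|\quad\Longrightarrow\quad\kappa_k(x)=-\Delta_k.\tag{16}$$

Otherwise, there are counterexamples with $N\to\infty$ and $\beta\to0$, and they have $\lambda_0\le0$ in (14). The scaled optimal predictions $p(Nt)/(N^2\|z\|)$ have second derivatives bounded by $\Delta_+/c_0$. Along a subsequence, they converge in $C^1[0,1]$ to a function $X$, with weak-* convergence of the second derivatives. The initial data $X(0),\dot X(0)$ are nonnegative and not both zero.

By (14),
$$\lambda_i=q\sum_{i<l<N}(l-i)p_l+O(N^3\|z\|).$$
Therefore $\lambda_{\lfloor Nt\rfloor}/(qN^4\|z\|)$ converges uniformly on $[0,1)$ to
$$Y(t)=\int_t^1(t'-t)X(t')\,dt'.$$
Thus $\ddot Y=X$, $Y(1)=\dot Y(1)=0$ and $Y(0)\le0$. Since $\lambda_iu_i\le0$, we also have $Y\ddot X\le0$ almost everywhere.

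The function $Z=Y\dot X-\dot YX$ satisfies $\dot Z\le-X^2$ and $Z(1)=0$. Hence $Z\ge0$ on $[0,1]$ and $Z(0)>0$. As $Y(0)\dot X(0)\le0$, this forces $X(0)>0$ and $\dot Y(0)<0$.

Consequently $Y<0$ on a maximal interval $(0,t_1)$, with $t_1\le1$ and $Y(t_1)=0$. On this interval $\ddot X\ge0$, so $X\ge X(0)>0$. Then $Y$ is convex there, and $\dot Y(t_1)>0$. This gives $Z(t_1)<0$, a contradiction, and (16) is proved.

Now let $H(t)\ge\varepsilon_1N^2$, so that $\|z(t)\|\ge2c_0:=\min\{1,\varepsilon_1/2\}$. By oddness, in both (B1) and (B2) we may assume that $z_1(t)\ge0$ and $z_2(t)\ge-\nu$. Over the preceding $\nu N+1$ time units, $z$ moves by at most $C\nu(1+\|z(t)\|)$ when $N\ge1/\nu$. Reading errors add at most $2/N$. For small $\nu$ and large $N$, (16) therefore applies at all these samples, which proves (B1) and (B2). ∎

### G. Proof of Lemma 8

Assume that $v(t_j)>0$, and put $U=V_j+w(t_j)$ and $a=t-t_j$. At the sample $\lfloor t_j\rfloor$, one has $y\ge(\theta-1)V_j-O(1)>\bar y$. As long as $u=-\Delta$,
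$$v=U-a-w(t),\qquad p=Ua-\tfrac12a^2-W(t)+W(t_j).$$
Thus $y$ is a concave quadratic in $a$, up to $O(1)$. It equals $\theta U+O(1)$ at $a=0$ and $U+O(1)$ at $a_*=2U-\theta-1$. By induction over the samples, $u=-\Delta$ for $0\le a\le a_*$. The formulas also give $p>0$ for $0<a\le a_*$.

At $a=a_*$, one has $p=(\theta+1)U+O(1)$ and $v=-U+O(1)$. Whatever the subsequent input, $p$ has a simple zero after a further time $\theta+1+O(1/V_j)$. Therefore
$$\tau_j=2\big(V_j+w(t_j)\big)+O(1/V_j),\tag{17}$$
and $H=V_j^2/2+O(V_j)$ throughout the flight.

Put $m_j=\frac12\int_{t_j}^{t_{j+1}}(u+\Delta)\,dt$. The integrand vanishes except during the last $\theta+2$ time units. By (B2), it equals $2\Delta$ during the last $\ell$. This gives the bounds on $m_j$.

Integrating $\frac{d}{dt}(v+w)=u+\Delta-1$ over the flight and using (17), we obtain
$$V_{j+1}=w(t_{j+1})+\tfrac12\tau_j-2m_j+O(1/V_j).$$
In particular, $V_{j+1}=V_j+O(1)$. Substituting into (17) for the next flight gives (7). ∎
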